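# On the cost of convexifying a regression estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taking the convex envelope makes an estimator of a convex function convex without increasing its uniform error. We study which other errors a convexification can preserve, on a convex body in $\mathbb R^d$ with the uniform measure.

For function values, a quantile version of the envelope preserves the whole distribution of the error, up to constants depending only on $d$. It therefore preserves all $L^p$ norms, and all rearrangement invariant norms, at once. The smallest constant with which any method can preserve all these norms is $(2+o(1))\,d/\log d$.

For derivatives the answer is negative when $d\ge2$. No method preserves two different Sobolev norms of order at most two, unless both have order zero. Moreover, consider a kernel estimator of order $m\ge3$ with a regular design, Gaussian errors and rate-optimal bandwidth $h$. Every convexification that preserves the uniform error slows the interior uniform rate of its gradient from $h^{m-1}$ to exactly $h^{m/2}$, in the worst case over the convex functions in a large enough $C^m$ ball.

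## 1 Introduction

Suppose that we observe
$$Y_i=f(X_i)+e_i,\qquad i=1,2,\dots, \tag{1}$$
where $X_i\in\mathbb R^d$ and $f$ is known to be convex. Cost functions and, up to sign, production functions are standard examples. In these examples the gradient of $f$ is often as interesting as $f$ itself.

One way of using convexity is to build it into the estimator, by least squares (Seijo and Sen, 2011; Kur et al., 2020) or by other methods (Kur and Putterman, 2022). Another is to start from an unconstrained estimator $f_n$ and correct it. For $d=1$, Birke and Dette (2007) do so by isotonizing $f_n'$. Aguilera, Forzani and Morin (2010) remarked that this device does not extend to $d>1$, and used instead the convex envelope of $f_n$ on a grid. They proved that, apart from a grid term, the uniform error does not increase.

This suggests that convexity can be imposed at no cost, but the uniform norm is only one measure of error. A narrow downward spike of $f_n$, negligible in mean square, can pull the envelope down everywhere. Their theorem also does not address the gradient. Any single norm can be handled by projecting in that norm, but one would like *one* convex estimator that keeps all the good properties of $f_n$. We show how far this is possible.

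For values it is possible. We penalize the constraint that the envelope lie below $f_n$, instead of enforcing it. If $\mu$ is the uniform distribution on the domain, the resulting convex function $u$ satisfies
$$\mu(|u-f|>At)\le B\,\mu(|f_n-f|>t)$$
for every convex $f$ and every $t\ge0$, with $A$ and $B$ depending only on $d$. Nothing is assumed on the smoothness of $f$ or on how the integrable function $f_n$ was obtained. With a suitable penalty the method preserves all rearrangement invariant norms with constant $(2+o(1))\,d/\log d$. No method does better, even for $L^1$ and $L^\infty$ alone.

For derivatives there is a difference between one and several variables. When $d=1$ the envelope preserves the uniform error and all the $L^p$ errors of the derivative. When $d\ge2$, no method preserves a Sobolev norm of order one or two together with a different one of order at most two. This gives a precise form to the remark of Aguilera, Forzani and Morin.

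The obstruction affects ordinary estimators. With a regular design and Gaussian errors, a kernel estimator of high order estimates the gradient of a smooth function at a rate close to $n^{-1/2}$. For $d\ge2$, after any convexification that preserves the uniform error, its worst-case uniform rate over a large smoothness ball is slower than $n^{-1/4}$.

Section 2 fixes the terminology and reviews earlier work. Section 3 treats values, and Section 4 treats derivatives.

## 2 The convexification step: review of the literature

Let $Q\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\mu$ be the uniform probability on $Q$; integrals and the norms $\|\cdot\|_p$ refer to it unless otherwise indicated. We write $\mathscr C$ for the set of integrable convex functions on the interior of $Q$.

A *convexification* is any map $T$ from the continuous functions on $Q$ into $\mathscr C$. It *preserves* a norm, with constant $A$, if
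$$\|Tg-f\|\le A\,\|g-f\|\qquad\text{for all }g\text{ and all }f\in\mathscr C.$$
In that case every rate of convergence of $f_n$ in this norm passes to $Tf_n$.

For monotone functions the corresponding question is well understood. Isotonic regression preserves all $L^p$ norms with constant one (Robertson, Wright and Dykstra, 1988; see also Westling, van der Laan and Carone, 2020). So does monotone rearrangement on rectangles of any dimension (Chernozhukov, Fernández-Val and Galichon, 2009).

That the convex envelope preserves the uniform norm with constant one goes back to Marshall (1970). The multivariate case is treated by Aguilera, Forzani and Morin (2010) and by Chen et al. (2021). The latter authors obtain all $L^p$ norms for monotonicity, but only the uniform norm for convexity. When $d=1$, the derivative of the envelope is the isotonic regression of the derivative, which is why the $L^p$ errors of the derivative are preserved too. A related univariate inequality for least squares is due to Dümbgen, Rufibach and Wellner (2007).

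Projecting a smoother in one chosen norm is studied by Mammen et al. (2001). Aguilera and Morin (2008) compute Sobolev projections onto convex functions. Approximation from a linear subspace in two norms at once is a classical subject of interpolation theory (Pisier, 1992).

Our criterion is the check function of Koenker and Bassett (1978), which was applied to raw data under concavity constraints by Wang et al. (2014). The proofs use the Brunn–Minkowski inequality and a discrete form of the injectivity of displacement interpolation (McCann, 1997). The examples of Section 4 were suggested by the discovery of Choné and Le Meur (2001) that convex finite element functions on a given mesh obey hidden constraints.

## 3 A convex estimator and the distribution of its error

### 3.1 The quantile envelope

Fix $A>1$ such that
$$R=\Big(\frac{A+1}{A-1}\Big)^d\ge3,$$
and put $\tau=1/(6R)$. For integrable $g$ let
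$$J(v)=\int(v-g)_+-\tau\int v.$$
A *quantile envelope* of $g$ is any minimizer of $J$ over $\mathscr C$. For comparison, the convex envelope maximizes $\int v$ subject to $v\le g$.

Minimizers exist. Indeed, $J(v)+\tau\int g$ is the integral of $(1-\tau)(v-g)_++\tau(g-v)_+$, so a minimizing sequence is bounded in $L^1$. By convexity it has a locally uniformly convergent subsequence, and Fatou's lemma applies.

To cover computations on a grid, we also allow approximate minimizers. For $0<L\le\infty$, let $\mathscr C_L$ consist of the functions in $\mathscr C$ whose subgradients lie in $[-L,L]^d$. We consider the condition:

**H-1.** $f,u\in\mathscr C_L$, and $J(u)\le J(v)+\gamma$ for all $v\in\mathscr C_L$.

A quantile envelope satisfies H-1 with $L=\infty$ and $\gamma=0$. We begin with the set where $u$ lies below $f$.

**Lemma 1.** *Under H-1, for every $t\ge0$,*
$$\tau\int(f-u-t)_+\le\int(f-g-t)_++\gamma. \tag{2}$$
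*If $u$ is a quantile envelope, then also*
$$\tau\,\mu(f-u>t)\le(d+1)\,\mu(f-g>t). \tag{3}$$

*Proof.* Replacing $f$ by $f-t$, we may take $t=0$. The function $v=\max(u,f)$ belongs to $\mathscr C_L$. It satisfies $v-u=(f-u)_+$ and $(v-g)_+\le(u-g)_++(f-g)_+$, so H-1 gives (2).

For (3), let $\ell_1,\dots,\ell_k$ be supporting affine functions of $f$, with distinct slopes $p_i$, each exceeding $u$ somewhere. Put $W=\{\max_i\ell_i>u\}$. An increasing sequence of such sets exhausts $\{f>u\}$, so it suffices to bound $\mu(W)$.

Extend $u$ to $Q$ by lower semicontinuity. Let $h_i>0$ be the maximum of $\ell_i-u$ on $Q$, attained at $y_i$, and set
$$\psi=\max_i\,(\ell_i-u)_+/h_i\in[0,1].$$
For $0<s\le\min_ih_i$, the function
$$u+s\psi=\max\Big\{u,\ \max_i\big[(1-s/h_i)\,u+(s/h_i)\,\ell_i\big]\Big\}$$
is convex and at most $\max(u,f)$. Hence $(u+s\psi-g)_+-(u-g)_+$ vanishes where $g\ge f$, and is at most $s$ elsewhere. From $J(u)\le J(u+s\psi)$ we obtain
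$$\tau\int\psi\le\mu(f>g).$$

Let $W_i$ be the part of $W$ where $\ell_i$ is strictly larger than the other $\ell_j$, and let $0<\lambda<1$. Since $\ell_i-u$ is concave, $\psi\ge\lambda$ on $(1-\lambda)W_i+\lambda y_i$.

These sets are pairwise disjoint. Indeed, for $x\in W_i$, $x'\in W_j$ and $i\ne j$ we have $(p_i-p_j)\cdot(x-x')>0$. The maximality of $y_i$ and $y_j$ gives $(p_i-p_j)\cdot(y_i-y_j)\ge0$. So $(1-\lambda)(x-x')+\lambda(y_i-y_j)\neq0$.

Therefore $\mu(\psi\ge\lambda)\ge(1-\lambda)^d\mu(W)$. Integrating in $\lambda$ gives $\int\psi\ge\mu(W)/(d+1)$. ∎

The minimum of two convex functions need not be convex, so the other side requires a different argument. We divide $Q$ into cells on which the error is concave. Below, $\mathbb P_F$ and $\mathbb E_F$ refer to the uniform distribution on $F$.

**Lemma 2.** *Under H-1 there are functions $u_k\in\mathscr C_L$ with $\limsup_k\|u_k-u\|_1\le\gamma/\tau$ and the following property. Up to a null set, $Q$ is a finite disjoint union of open convex cells $F$, on each of which $u_k$ is affine and $\mathbb P_F(u_k>g)\le2\tau$.*

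*Proof.* Choose finite maxima $U_k$ of supporting affine functions of $u$ with $U_k\uparrow u$. Then $U_k\to u$ in $L^1$. Let $p_i$ be the distinct slopes occurring in $U_k$, and let $u_k$ minimize
$$J(v)+\tau\|v-u\|_1$$
among the functions $v(x)=\max_i(p_i\cdot x+c_i)$, with $c_i\in\mathbb R$.

The minimum is attained. Replacing each $c_i$ by $\min_Q(v(x)-p_i\cdot x)$ leaves $v$ unchanged and makes the differences $c_i-c_j$ bounded, and the criterion then tends to infinity with $|c_1|$.

By H-1 and comparison with $U_k$,
$$J(u)-\gamma+\tau\|u_k-u\|_1\le J(U_k)+\tau\|U_k-u\|_1\longrightarrow J(u).$$
This proves the first assertion.

The cells are the nonempty sets $F$ on which one of the affine functions is strictly the largest. Lower its intercept by $s>0$. The resulting decrease of $u_k$, divided by $s$, lies in $[0,1]$ and tends to $1_F$ almost everywhere as $s\to0$. Minimality and dominated convergence give
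$$0\le-\mu(F\cap\{u_k>g\})+\tau\mu(F)+\tau\mu(F).\qquad∎$$

**Lemma 3.** *Let $v$ be concave on a bounded open convex set $F\subset\mathbb R^d$. Suppose that $a,b\ge0$, $\alpha\ge3\beta>0$, and*
$$\mathbb P_F(v\ge-a)\ge\alpha,\qquad\mathbb P_F(v>b)\le\beta.$$
*Put $\kappa=((\alpha/\beta)^{1/d}-1)^{-1}$. Then $v\le b+(a+b)Z$ for some function $Z$ with $0\le Z\le\kappa$ and $\mathbb E_FZ\le\beta$. In particular, every concave $v$ satisfies*
$$\sup_Fv\le12\,d\;\mathbb E_F|v|. \tag{4}$$

*Proof.* Note that $\kappa\le d$, because $3^{1/d}\ge1+1/d$. For $z>0$ let $F_z=\{v>b+(a+b)z\}$. By concavity,
$$\tfrac z{1+z}\{v\ge-a\}+\tfrac1{1+z}F_z\subset\{v>b\}.$$
If $F_z$ is nonempty, the Brunn–Minkowski inequality yields $z\alpha^{1/d}+\mathbb P_F(F_z)^{1/d}\le(1+z)\beta^{1/d}$. Thus the open set $F_z$ is empty for $z\ge\kappa$, and $\mathbb P_F(F_z)\le\beta(1-z/\kappa)^d$ for $z<\kappa$.

Take $Z=(v-b)_+/(a+b)$, or $Z=0$ if $a+b=0$. Then $\mathbb E_FZ\le\beta\kappa/(d+1)\le\beta$. For (4), take $a=b=4\,\mathbb E_F|v|$, $\alpha=3/4$ and $\beta=1/4$. ∎

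We can now compare the two errors at every level.

**Theorem 4.** *Let $g$ be integrable and let $u$ be any quantile envelope of $g$. For every $f\in\mathscr C$ and $t\ge0$,*
$$\mu(|u-f|>At)\le18(d+1)R\;\mu(|g-f|>t). \tag{5}$$
*Moreover, whenever H-1 holds, and in particular for a quantile envelope with $\gamma=0$,*
$$\int(|u-f|-At)_+\le6(R+1)\Big[\int(|g-f|-t)_++2\gamma\Big]. \tag{6}$$

*Proof.* Let $u_k$ be as in Lemma 2. The function $v=u_k-f$ is concave on each cell $F$. We use Lemma 3 with $\alpha=1/2$ and $\beta=3\tau$, so that $\alpha/\beta=R$ and $1+2\kappa=A$. For any $b$,
$$\mathbb P_F(v>b)\le2\tau+\mathbb P_F(g-f>b). \tag{7}$$

To prove (5), fix $t'>t$. Call a cell good if $\mathbb P_F(g-f>t)\le\tau$ and $\mathbb P_F(v<-t')\le1/2$. On a good cell, (7) and Lemma 3 with $a=b=t'$ give $v\le At'$. Adding the measures of the other cells,
$$\mu(u_k-f>At')\le\tau^{-1}\mu(g-f>t)+2\mu(f-u_k>t').$$
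Here $u_k\to u$ in $L^1$. Letting $k\to\infty$ and then $t'\downarrow t$,
$$\mu(u-f>At)\le\tau^{-1}\mu(g-f>t)+2\mu(f-u>t).$$
Now add $\mu(f-u>t)$ to both sides and use (3). This gives (5), since $3(d+1)/\tau=18(d+1)R$.

To prove (6), put
$$G_F=\mathbb E_F(g-f-t)_+,\qquad H_F=\mathbb E_F(f-u_k-t)_+.$$
By Markov's inequality and (7), Lemma 3 applies on every cell with $a=t+2H_F$ and $b=t+G_F/\tau$. Since $t+2tZ\le At$,
$$(v-At)_+\le G_F/\tau+(2H_F+G_F/\tau)Z.$$
Therefore
$$\mathbb E_F(v-At)_+\le(\tau^{-1}+3)\,G_F+6\tau H_F.$$
Summing over the cells and letting $k\to\infty$,
$$\int(u-f-At)_+\le(\tau^{-1}+3)\int(g-f-t)_++6\tau\int(f-u-t)_++(\tau^{-1}+6)\gamma.$$
Add $\int(f-u-t)_+$ to both sides and use (2). This gives (6), since $\tau^{-1}+6=6(R+1)$. ∎

To pass to norms, write
$$w^{**}(s)=\min_{t\ge0}\Big\{t+\frac1s\int(|w|-t)_+\Big\},\qquad0<s\le1.$$
This is the largest mean of $|w|$ over a set of measure $s$. If $w_1^{**}\le w_2^{**}$, then $\|w_1\|\le\|w_2\|$ for every rearrangement invariant Banach function norm (Bennett and Sharpley, 1988, Chapter 2, Theorem 4.6). These norms include the $L^p$, Lorentz and Orlicz norms. With $\Lambda=\max\{A,6(R+1)\}$, inequality (6) gives
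$$(u-f)^{**}(s)\le\Lambda\,(g-f)^{**}(s)+2\Lambda\gamma/s. \tag{8}$$
Using (8) with $\gamma=0$, and integrating (5) over levels, we have:

**Corollary 5.** *Let $f_n$ be any integrable estimator of $f\in\mathscr C$, and let $u$ be a quantile envelope of $f_n$. Then*
$$\|u-f\|\le\Lambda\|f_n-f\|$$
*for every rearrangement invariant norm, and*
$$\int\Phi(|u-f|/A)\le18(d+1)R\int\Phi(|f_n-f|)$$
*for every nondecreasing loss $\Phi\ge0$.*

*Remark.* These inequalities hold for each sample, so they transfer rates in probability, in mean and almost surely. If $\mu$ is replaced by a measure with density between $c_1>0$ and $c_2$, then (5) and (6) remain true with an extra factor $c_2/c_1$.

### 3.2 Implementation

If $f\in\mathscr C_L$ for a known finite $L$, the method reduces to a linear program. In this subsection distances are measured in the $\ell^1$ norm, and $D$ is the diameter of $Q$.

**Procedure 6.**

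*Step 1.* (Estimation) Obtain an integrable estimator $f_n$ by any method.

*Step 2.* (Averaging) Split $Q$ into finitely many sets $C_j$ of positive measure and diameter at most $\delta\le D$. Pick $x_j\in C_j$ in the interior of $Q$, and let $g_j$ be the mean of $f_n$ on $C_j$.

*Step 3.* (Linear program) Minimize $\sum_j\mu(C_j)\,[(c_j-g_j)_+-\tau c_j]$ subject to $p_j\in[-L,L]^d$ and $c_i\ge c_j+p_j\cdot(x_i-x_j)$ for all $i,j$. Return $u(x)=\max_j\{c_j+p_j\cdot(x-x_j)\}$.

**Corollary 7.** *If $f\in\mathscr C_L$, then for every rearrangement invariant norm with $\|1\|=1$ the output of Procedure 6 satisfies*
$$\|u-f\|\le\Lambda\|f_n-f\|+7\Lambda LD\,(\delta/D)^{1/(d+1)}.$$

*Proof.* Let $g=\sum_jg_j1_{C_j}$. The feasible vectors $(c_j)$ are exactly the values at the $x_j$ of functions $v\in\mathscr C_L$. The discrete criterion differs from $J(v)$ by at most $L\delta$, so H-1 holds with $\gamma=2L\delta$. By Jensen's inequality, $(g-f)^{**}\le(f_n-f)^{**}+L\delta$.

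Put $w=u-f$ and $s_0=(\delta/D)^{d/(d+1)}$. For $s\ge s_0$, (8) gives
$$w^{**}(s)\le\Lambda(f_n-f)^{**}(s)+5\Lambda L\delta/s_0.$$
For $s<s_0$, shrink $Q$ by the factor $s_0^{1/d}$ towards a point where $|w|$ is largest. Since $w$ is $2L$-Lipschitz,
$$w^{**}(s)\le\|w\|_\infty\le w^{**}(s_0)+2LDs_0^{1/d}.$$
As $(f_n-f)^{**}$ is nonincreasing, in both cases $w^{**}\le(\Lambda|f_n-f|+7\Lambda LDs_0^{1/d})^{**}$. ∎

Thus, for fixed $d$, a linear program of size polynomial in $n$ keeps any given polynomial rate.

### 3.3 The best constants

The convex envelope has constant one in the uniform norm. The next result shows that any method with this property fails in every other $L^p$.

**Theorem 8.** *Let $T$ be a convexification that preserves $\|\cdot\|_\infty$ with constant $A\ge1$, and let $M>A$.*

*(a) If $\mu(Tg\ne f)\le B\,\mu(g\ne f)$ for all $g$ and all $f\in\mathscr C$, then $B\ge\big(\frac{M+1}{M-1}\big)^d$.*

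*(b) If $T$ preserves $\|\cdot\|_p$ with constant $B$, where $1\le p<\infty$, then*
$$B\ge\frac{M-A}{12\,p\,(M-1)}\Big(\frac{M+1}{M-1}\Big)^{d/p}.$$

*Proof.* Put the origin in the interior of $Q$. Let $r$ be the gauge of $Q$, so that $\mu(r\le s)=s^d$ for $0\le s\le1$. With $\theta=(M-1)/(M+1)$, define
$$f_0=0,\qquad f_1=(M+1)r-M,\qquad g=\min(0,f_1+1)=-(M-1)(1-r/\theta)_+.$$
Both $f_0$ and $f_1$ are convex, and $\|g-f_1\|_\infty\le1$. Hence $u=Tg$ satisfies $u(0)\le A-M<0$.

A convex function that is negative somewhere vanishes only on a null set. So $\mu(u\ne f_0)=1$, whereas $\mu(g\ne f_0)=\theta^d$. This proves (a).

For (b), inequality (4) applied to $-u$ gives $\|u-f_0\|_p\ge(M-A)/(12d)$. Since $\mu(1-r>s)\le e^{-ds}$, we have $\|1-r\|_p\le p/d$. Therefore
$$\|g-f_0\|_p=(M-1)\,\theta^{d/p}\,\|1-r\|_p\le(M-1)\,\theta^{d/p}\,p/d.\qquad∎$$

*Remark.* For $A=1$ and $M\downarrow1$, both bounds tend to infinity. For $A$ as in Theorem 4, part (a) shows that no method can replace the factor in (5) by less than $R$. In (b), take $p=1$ and $\frac{M+1}{M-1}=\frac d{d+1}\cdot\frac{A+1}{A-1}$, so that $\frac{M-A}{M-1}=\frac{A+1}{2(d+1)}$. It follows that the factor in (6) cannot be less than $R/(12e(d+1))$. Both factors are thus within $O(d)$ of the best possible.

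If one constant is to serve for all norms, the bounds match asymptotically.

**Corollary 9.** *Let $\Lambda(Q)$ be the infimum of the constants with which a single convexification preserves all rearrangement invariant norms. Uniformly over convex bodies $Q\subset\mathbb R^d$,*
$$\Lambda(Q)=(2+o(1))\,\frac d{\log d}\qquad\text{as }d\to\infty.$$
*The same holds if only $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are to be preserved.*

*Proof.* In Corollary 5 choose $A$ so that $R=d/\log^2d$. Then $A\le1+2d/\log R$ and $6(R+1)=o(d/\log d)$, which gives the upper bound.

Conversely, suppose that both norms are preserved with a constant $A\in[1,d]$. Apply Theorem 8(b) with $p=1$ and $M=A(1+1/\log d)$. Since $\log\frac{M+1}{M-1}\ge2/M$, we obtain $e^{2d/M}\le12d(1+\log d)$. Hence $A\ge(2-o(1))\,d/\log d$. ∎

## 4 Derivatives

In this section $d\ge2$. We write $x$ and $y$ for the first two coordinates; our examples depend on no others.

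### 4.1 Sobolev norms

Let $\|\cdot\|_{k,q}$ be the norm of $W^{k,q}(Q)$.

**Theorem 10.** *Let $d\ge2$, and let $(j,p)$ and $(k,q)$ be different elements of $\{0,1,2\}\times[1,\infty]$. Some convexification preserves both $\|\cdot\|_{j,p}$ and $\|\cdot\|_{k,q}$ if and only if $j=k=0$.*

*Proof.* Sufficiency is Corollary 5. For necessity, suppose that $T$ preserves both norms, where either $j<k$, or $j=k\ge1$ and $p<q$. After a translation and a dilation, $[0,1]^d$ lies in the interior of $Q$. Integrals in this proof are Lebesgue integrals.

Fix a nonzero $S\in C_c^\infty(0,1)$ such that $\sigma=S^{(k)}$ satisfies $|\sigma|\le1$. Let $0<b\le a\le1$, with $1/b$ an integer.

- If $j<k$, extend $S$ periodically and put $\varepsilon=1$.
- If $j=k$, extend $S$ by zero and put $\varepsilon=b$.

Constants $C$ will not depend on $a$ or $b$. Define
$$f_0=My^2,\qquad g=f_0+a^2\cos(x/a)\,\sigma(y/b),\qquad f_1=g+x^2.$$
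Since $\partial_x^2f_1\ge1$, the function $f_1$ is convex when $M=M(a,b)$ is large enough.

Let $r=Tg-g$. Comparing with $f_0$ in the first norm and with $f_1$ in the second,
$$\|r\|_{j,p}\le C\|g-f_0\|_{j,p}\le Ca^2b^{-j}\varepsilon^{1/p},\qquad\|r\|_{k,q}\le C\|g-f_1\|_{k,q}\le C. \tag{9}$$

On each line parallel to the $x$ axis, the convexity of $Tg$ gives $\partial_x^2r\ge\cos(x/a)\,\sigma(y/b)$ in the sense of distributions. Fix $\zeta\ge0$ in $C_c^\infty(0,1)$ with integral one. Multiply the inequality by the nonnegative function
$$\varepsilon^{-1}\zeta(x)\big[\,|\sigma(y/b)|+\sigma(y/b)\cos(x/a)\big]$$
and integrate over $[0,1]^d$.

The right side tends to $\frac12\int_0^1\sigma^2>0$ as $a\to0$. The left side equals $I_1+I_2$, where
$$I_1=\frac1\varepsilon\int r\,\zeta''(x)\,|\sigma(y/b)|,\qquad I_2=\frac1\varepsilon\int r\,\big(\zeta(x)\cos(x/a)\big)''\,\sigma(y/b).$$

We have $|I_1|\le C\|r\|_{j,p}$. This is clear if $\varepsilon=1$. If $\varepsilon=b$, then $j\ge1$, and we use $\sup_{0\le y\le1}|r|\le\int_0^1(|r|+|\partial_yr|)\,dy$.

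In $I_2$ we integrate by parts $k$ times in $y$. Since $S(y/b)$ is supported on a subset of the cube of measure at most $\varepsilon$, Hölder's inequality gives $|I_2|\le Ca^{-2}b^k\varepsilon^{-1/q}\|r\|_{k,q}$.

By (9), for small $a$,
$$1\le C\big(a^2b^{-s_1}+a^{-2}b^{s_2}\big).$$
Here $(s_1,s_2)=(j,k)$ in the first case, and $(s_1,s_2)=(k-1/p,\,k-1/q)$ in the second. In both cases $0\le s_1<s_2\le2$. Choose $a=b^{(s_1+s_2)/4}$ and let $b\to0$. Then $b\le a\to0$, and the right side is $2Cb^{(s_2-s_1)/2}\to0$, a contradiction. ∎

*Remark.* In particular, for $d\ge2$ the $H^1$ projection onto convex functions, a natural analogue of isotonizing the derivative, preserves no $L^p$ norm.

### 4.2 The gradient of a convexified kernel estimator

We now find the exact size of the loss for a standard smoother, that of Priestley and Chao (1972). Let $\Omega$ be a bounded open convex set containing $Q$. Let $\mathscr F_M$ be the set of convex functions on $\Omega$ with $C^m$ norm at most $M$. We assume:

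**H-2.** In model (1), the design consists of the points of $n^{-1/d}\mathbb Z^d$ in $\Omega$, and the errors are independent centered Gaussian variables with a fixed common variance. The estimator is
$$f_n(z)=\frac1{nh^d}\sum_iY_i\,K\Big(\frac{X_i-z}h\Big),\qquad h=\Big(\frac{\log n}n\Big)^{1/(2m+d)}.$$
The kernel $K$ is the $d$-fold product of a function in $C_c^\infty(\mathbb R)$ with integral one, vanishing moments of orders $1,\dots,m-1$, and $m$th moment $\nu\ne0$.

We recall the standard bounds. The noise $N_n=f_n-\mathbb Ef_n$ does not depend on $f$. Both $N_n$ and $h\nabla N_n$ are Gaussian with variances $O(1/(nh^d))$. A union bound over a fine grid shows that, for some $C_N>0$, the event
$$\mathcal E_n=\big\{\|N_n\|_\infty+h\|\nabla N_n\|_\infty\le C_Nh^m\big\}$$
has probability tending to one.

By Poisson summation, the discrete moments of $K$ and $\nabla K$ agree with the exact ones up to any power of $1/n$. Taylor's formula then gives, on $\mathcal E_n$ and uniformly in $f\in\mathscr F_M$,
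$$\|f_n-f\|_\infty=O(h^m),\qquad\|\nabla f_n-\nabla f\|_\infty=O(h^{m-1}). \tag{10}$$
These are the optimal rates for $C^m$ functions (Stone, 1982). For $f$ in a bounded subset of $C^{m+1}(\Omega)$, the same argument gives, uniformly on $Q$,
$$\mathbb Ef_n=f+\frac{\nu h^m}{m!}\sum_{i=1}^d\partial_i^mf+O(h^{m+1}). \tag{11}$$

Our condition on the correction is the following.

**H-3.** The convexifications $T_n$ satisfy
$$\|T_ng-f\|_\infty\le A\|g-f\|_\infty+\delta_n\|f\|_{\rm Lip}$$
for all continuous $g$ and all Lipschitz convex $f$, where $A\ge1$ is fixed and $\delta_n=o(h^m)$.

This holds for the convex envelope, for a nearest convex function in the uniform norm, and for the quantile envelope. It also holds for the estimator of Aguilera, Forzani and Morin on a fine enough grid.

A simple example shows what goes wrong for the envelope $u$. On $[-\frac18,\frac18]^2$ let $f=y^2(1+x^2)$ and $g=f-b^2x^2$, with $b$ small. Along $y=0$ the function $g$ is concave, so $u(0,0)\le f(0,0)-b^2/64$. At $(0,2b)$ the tangent plane of $g$ lies below $g$, so $u=f$ there. An error of order $b^2$ has become a gradient error of order at least $b$.

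Another method might avoid this by adding $b^2x^2$ back. The oscillating term in the next lemma rules out every such remedy.

**Lemma 11.** *Let $m\ge3$ and $\eta=\pm1$. Suppose that $\Omega\subset[-\frac18,\frac18]^d$, and that $Q_0=[-\rho,\rho]^d$ lies in the interior of $Q$. Put*
$$g=y^2+x^2y^2+\eta x^2y^m+a^2b\,y\cos(x/a).$$
*There is a constant $C_0$ such that, for all sufficiently small $a,b>0$:*

*(i) $g+b^2x^2$ is convex on $\Omega$.*

*(ii) Some convex $\tilde f$ satisfies $\|g-\tilde f\|_\infty\le3a^2b^2$ and $\|\tilde f\|_{\rm Lip}\le C_0$.*

*(iii) Every $u\in\mathscr C$ satisfies*
$$b^2\le C_0\Big(\|u-g\|_\infty+a^{-2}b\,\|\partial_y(u-g)\|_{L^\infty(Q_0)}\Big).$$

*Proof.* We evaluate Hessians at a vector $(\xi,\omega)$, and write $H=y^2\xi^2+\omega^2$. Recall that $|x|,|y|\le\frac18$. The Hessian form of $y^2+x^2y^2$ is
$$2y^2\xi^2+8xy\,\xi\omega+(2+2x^2)\,\omega^2\ge\tfrac32H.$$
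That of $x^2y^m$ is
$$2y^m\xi^2+4mxy^{m-1}\xi\omega+m(m-1)x^2y^{m-2}\omega^2,$$
which is at most $H/2$ in absolute value because $m\ge3$. So the form of $P=y^2+x^2y^2+\eta x^2y^m$ is at least $H$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-2,2]$ and equals one outside $[-3,3]$. Let $s(y)$ be either $y$ or $y\chi(y/b)$. Then $|s|\le|y|$, $|s'|\le C_1$ and $|s''|\le C_1/b$ for a constant $C_1\ge1$. If $C_1a\le1/2$, the form of $a^2b\,s(y)\cos(x/a)$ is at least
$$-b|y|\xi^2-2C_1ab\,|\xi\omega|-C_1a^2\omega^2\ge-\big(b|y|+b^2/2\big)\xi^2-\omega^2.$$
Hence the form of $P+a^2b\,s(y)\cos(x/a)$ is at least $(y^2-b|y|-b^2/2)\,\xi^2$.

For $s(y)=y$, adding $2b^2\xi^2$ makes this nonnegative, which proves (i).

For $s(y)=y\chi(y/b)$, call the function $\tilde f$. Its form is nonnegative where $|y|\ge2b$, and elsewhere $\tilde f=P$. It differs from $g$ only where $|y|\le3b$, and by at most $3a^2b^2$. Its gradient is bounded uniformly in $a$ and $b$. This proves (ii).

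For (iii), let $r_\pm(x)$ be the restrictions of $u-g$ to the lines $y=\pm b/8$, with the remaining coordinates zero. Since $\partial_x^2P\le3y^2$ and $u$ is convex,
$$r_\pm''\ge b^2\Big(-\frac3{64}\pm\frac18\cos(x/a)\Big)$$
in the sense of distributions. Fix $\zeta\ge0$ in $C_c^\infty(-\rho,\rho)$ with integral one. Test the two inequalities against $\zeta(x)(1\pm\cos(x/a))\ge0$ and add:
$$\int(r_++r_-)\,\zeta''\,dx+\int(r_+-r_-)\big(\zeta\cos(x/a)\big)''dx\ \ge\ b^2\int\zeta\Big(\frac14\cos^2(x/a)-\frac3{32}\Big)dx.$$
The last integral tends to $1/32$ as $a\to0$. On the left, $(\zeta\cos(x/a))''=O(a^{-2})$, and $|r_+-r_-|\le\frac b4\|\partial_y(u-g)\|_{L^\infty(Q_0)}$ on the support of $\zeta$. This proves (iii). ∎

**Theorem 12.** *Let $d\ge2$ and $m\ge3$, and assume H-2 and H-3. Let $Q_0$ be a closed cube in the interior of $Q$, with sides parallel to the axes. There is $M_0$, depending on the $T_n$ only through $A$, with the following property. For each $M\ge M_0$ there are $c,C>0$ and nonrandom functions $f^{(n)}\in\mathscr F_M$ such that, for large $n$ and on the event $\mathcal E_n$,*
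$$\|\nabla T_nf_n-\nabla f\|_{L^\infty(Q_0)}\le C\,h^{m/2}\qquad\text{for every }f\in\mathscr F_M,$$
$$\|\nabla T_nf_n-\nabla f\|_{L^\infty(Q_0)}\ge c\,h^{m/2}\qquad\text{for }f=f^{(n)}.$$

*Proof.* For the upper bound let $u=T_nf_n$. By (10) and H-3, $\|u-f\|_\infty=O(h^m)$. Let $z\in Q_0$ be a point of differentiability of $u$, let $w$ be a unit vector, and let $s>0$ be small. By convexity,
$$\nabla u(z)\cdot w\le\frac{u(z+sw)-u(z)}s\le\nabla f(z)\cdot w+O(s)+\frac{2\|u-f\|_\infty}s.$$
Take $s=h^{m/2}$.

For the lower bound, translate and dilate the coordinates so that Lemma 11 applies. This only changes constants, and multiplies $\nu$ in (11) by a fixed positive number, so we keep the same notation.

Fix $a$ small enough for Lemma 11 and such that $8C_0(A+1)a^2\le1$. Put
$$\eta=-\operatorname{sign}\nu,\qquad b^2=|\nu|h^m,\qquad\Gamma=\frac{2C_N}{a^2|\nu|},\qquad f^{(n)}=\Gamma\,(g+b^2x^2).$$
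By (i) the functions $f^{(n)}$ are convex. Since $a$ and $\Gamma$ are fixed, they are bounded in every $C^k(\Omega)$. Let $M_0$ bound their $C^m$ norms.

Because $m\ge3$, we have $\partial_x^mf^{(n)}=O(b)$ and $\partial_y^mf^{(n)}=\Gamma\,m!\,\eta x^2$. By (11), the bias cancels the term $\Gamma b^2x^2$:
$$\mathbb Ef_n=\Gamma g+o(h^m).$$
On $\mathcal E_n$ we also have $\|N_n\|_\infty\le\Gamma a^2b^2/2$. So for large $n$, $\|f_n/\Gamma-g\|_\infty\le a^2b^2$, and by (ii), $\|f_n/\Gamma-\tilde f\|_\infty\le4a^2b^2$.

Now let $u=T_nf_n/\Gamma$, and apply H-3 with the convex function $\Gamma\tilde f$. Since $\delta_n=o(b^2)$, for large $n$
$$\|u-g\|_\infty\le4Aa^2b^2+C_0\delta_n+3a^2b^2\le4(A+1)a^2b^2\le\frac{b^2}{2C_0}.$$
By (iii), $\|\partial_y(u-g)\|_{L^\infty(Q_0)}\ge a^2b/(2C_0)$. The result follows, because $\partial_yf^{(n)}=\Gamma\,\partial_yg$ and $b=|\nu|^{1/2}h^{m/2}$. ∎

*Remark.* The rate $h^{m/2}=(\log n/n)^{m/(4m+2d)}$ is slower than $n^{-1/4}$ for every $m$, whereas the exponent of the rate $h^{m-1}$ in (10) tends to $1/2$ as $m$ grows. For $d=1$ the convex envelope keeps the rate $h^{m-1}$.

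*Remark.* Theorem 12 does not exclude convex estimators that attain both worst-case rates in (10). By the triangle inequality, minimizing $\|u-f_n\|_\infty+h\|\nabla u-\nabla f_n\|_\infty$ over convex $u$ gives one. This correction is tuned to the smoother, and the theorem shows that it cannot satisfy H-3. In several variables one must choose between the optimal gradient rate for this smoother and a uniform-error guarantee valid for every estimator.
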